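\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\br}{\langle}
\newcommand{\ke}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Ideal homodyne tomography attains the quantum limit\\ for typical pure states of high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best joint measurement on $n$ copies of a uniformly distributed pure state
with fewer than $N$ photons has mean infidelity $(N-1)/(n+N)$. We show that
homodyne tomography with ideal detectors and uniform phases achieves this value,
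up to a factor tending to one, whenever $N\to\infty$ and $n/N\to\infty$. For
individual pure states, letting $n\to\infty$ first, we show that maximum likelihood
is always within a universal factor of the same limit. The factor tends to one if
the mean photon number is $o(N)$, and fails to do so for certain strongly squeezed
states.
\end{abstract}

\section{Introduction}

How much information is lost by measuring a wave function in the way it is
actually measured? In homodyne tomography, first carried out in \cite{Smithey},
each pulse of light yields one real number, the value of a field quadrature at a
random phase. The theory of optimal estimation recommends a very different
experiment. One should store all $n$ pulses and perform on them a single entangled
measurement, covariant under all unitary transformations of the state space. If the
state is pure and has fewer than $N$ photons, the mean infidelity is then
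$(N-1)/(n+N)$, and no procedure allowed by quantum mechanics does better on average
\cite{Massar,Hayashi,Bruss}. We call this number the \emph{quantum limit}.

There are good reasons to expect homodyne tomography to fall short of it. The
measurement bases form a single curve, whereas the unitary group has dimension
$N^2$. Recovering the state means inverting a Radon transform, which is an
ill-posed problem. Our main finding is that, for a typical pure state of high
dimension, the loss is nevertheless negligible even at the level of the constant.

Gill and Gu\c{t}\u{a} \cite{GillGuta} presented homodyne tomography as a
statistical inverse problem. They proved consistency of the pattern function
estimator and of maximum likelihood on the sieves spanned by the first $N$ number
states, and asked which of the two is more accurate. They also pointed out that
reconstructing state vectors should be much easier than reconstructing a density
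matrix. Rates and oracle inequalities for the density matrix followed
\cite{Artiles,Aubry,Kahn,Alquier}, as did minimax theorems for the Wigner function
\cite{GutaArtiles,Butucea,Lounici}. Optimality in these papers means optimality
among estimators using the same data. Gandhari et al.\ \cite{Gandhari} showed that
$O(N^{13/3}\log N)$ observations suffice to reach a fixed accuracy for general
states, and observed nearly linear growth in simulations with random pure states.
The homodyne Cram\'er--Rao bound has been computed numerically in small dimension
\cite{Fernandes}, and the homodyne Fisher information has been compared with the
quantum one near Gaussian states \cite{Grzywa}. It is also known that measurements
on single copies can reach the quantum limit as $n\to\infty$
\cite{Hayashi,GillMassar}, and that suitable designs or random bases are nearly
optimal at all pure states \cite{Yang,Xiao}. Those measurements are constructed for
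the purpose, while here the measurement is dictated by the laboratory.

We prove two theorems. Both assume ideal detectors and a pure state in the span of
the first $N$ number states, with $N$ known.

The first holds for all sample sizes. We construct an estimator whose infidelity,
averaged over the uniform distribution on pure states, is at most
\[
\frac Nn\left(1+C\Big(\frac Nn\Big)^{1/9}+CN^{-1/8}\right).
\]
As $N\to\infty$, the quantum limit is therefore attained in the whole range
$n/N\to\infty$ in which consistent estimation is possible at all.

The second concerns every state, in the limit $n\to\infty$ with $N$ fixed. Maximum
likelihood over pure states has risk asymptotic to $R_N(\psi)/n$, where
\[
N-1\le R_N(\psi)\le N\left(1+C\Big(\frac{\bar n+1}{N}\Big)^{1/18}\right)
\]
and $\bar n\le N-1$ is the mean photon number. In particular $R_N(\psi)\le CN$
without exception. At number states $R_N(\psi)=N-1$ exactly. On the other hand, for
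large $N$ there are squeezed states with $R_N(\psi)\ge(1+c)N$, so the first theorem
becomes false if the average is replaced by the worst case. At the vacuum the
leading eigenvector of the pattern function estimator has asymptotic risk of order
$N^{3/2}/n$. Thus, in the pure state model, maximum likelihood can be better by a
factor of order $\sqrt N$.

The explanation is as follows. The Fisher information differs from that of an
optimal measurement by a complex symmetric $N\times N$ matrix $B$. Its entries are
integrals of products of two solutions of the Schr\"odinger equation, the phase
playing the role of time. Dispersion forces $\|B\|_\HS^2\le C\sqrt N$ at every
state, so only about $\sqrt N$ of the $N$ directions can be badly measured. To show
that these few directions do not dominate the risk, we need a lower bound for each
small eigenvalue of the information. This comes from an inequality for orthonormal
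families of wave functions.

Section 2 recalls the quantum limit and Section 3 studies the homodyne measurement.
Section 4 treats typical states. Section 5 treats maximum likelihood and ends with
some open questions.

\section{Pure states and the quantum limit}

Let $h_0,h_1,\dots$ be the Hermite functions, an orthonormal basis of $L^2(\R)$,
and let $\cH_N$ be the span of $h_0,\dots,h_{N-1}$, with $N\ge2$. Inner products
are linear on the right. The letters $c,C$ denote positive universal constants
which may change from line to line. A pure state is a unit vector $\psi\in\cH_N$,
and the loss of an estimate $\hat\psi$, also a unit vector, is the
\emph{infidelity}
\[
\ell(\hat\psi,\psi)=1-|\br\hat\psi,\psi\ke|^2
=\min_{\lambda\in\mathbb C}\|\lambda\hat\psi-\psi\|^2 .
\]
Suppose that $\psi$ is uniformly distributed on the unit sphere and that $\hat\psi$
is the result of an arbitrary measurement on $\psi^{\otimes n}$. Then
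\cite{Hayashi,Bruss}
\begin{equation}\label{eq.limit}
\E\,\ell(\hat\psi,\psi)\ge\frac{N-1}{n+N}.
\end{equation}
There is a measurement whose risk equals this value at every $\psi$, so it is also
the minimax risk over all measurements.

We will use a few properties of $\cH_N$. Since $-h_k''+x^2h_k=(2k+1)h_k$, every
$v\in\cH_N$ satisfies
\begin{equation}\label{eq.hermite}
\|v'\|^2+\|xv\|^2\le2N\|v\|^2,\qquad
\sup_x|v(x)|^2\le\|v\|\|v'\|,\qquad
\int|v|\,dx\le CN^{1/4}\|v\|.
\end{equation}
The last bound is Cauchy--Schwarz with the weight $1+x^2/N$. A linear combination
of products of two elements of $\cH_N$ has the form $g(\sqrt2x)$ with
$g\in\cH_{2N}$, so the same bounds apply to it up to constants.

Let $\Lambda$ be the Fourier multiplier $|r|$, that is, differentiation followed by
the Hilbert transform. If $g$ is $e^{-x^2}$ times a polynomial of degree at most
$2N$, the weighted Markov--Bernstein inequality \cite{Levin} states that
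$\|g'\|_{L^q}\le C_q\sqrt N\|g\|_{L^q}$ for $1\le q<\infty$. With M.~Riesz's theorem
on the Hilbert transform this gives
\begin{equation}\label{eq.bernstein}
\|\Lambda g\|_{L^q(\R)}\le C_q\sqrt N\,\|g\|_{L^q(\R)},\qquad 1<q<\infty .
\end{equation}

\section{The homodyne measurement}

Write $z=(x,\phi)\in\R\times[0,\pi]$ and $dz=dx\,d\phi/\pi$. For
$v=\sum v_kh_k$ put
\[
v(z)=v(x,\phi)=\sum_kv_ke^{-ik\phi}h_k(x),
\]
and let $\|v\|_q$ be the norm of this function in $L^q(dz)$. For each $\phi$ the
map $v\mapsto v(\cdot,\phi)$ is unitary and preserves $\cH_N$. It turns the
quadrature $\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi$ into
multiplication by $x$, where $\mathbf Q=x$ and $\mathbf P=-i\,d/dx$. The data are
independent observations $Z_1,\dots,Z_n$ with density
\[
p_\psi(z)=|\psi(z)|^2 .
\]
This density is positive almost everywhere, because $\psi(\cdot,\phi)$ is a nonzero
polynomial times a Gaussian.

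Define $e_z\in\cH_N$ by $\br e_z,v\ke=v(z)$, and let $\kappa(z)=\|e_z\|^2$. Then
\begin{equation}\label{eq.kappa}
\int|e_z\ke\br e_z|\,dz=\mathbf 1,\qquad \int\kappa\,dz=N,\qquad
0<\kappa\le\sqrt{2N},
\end{equation}
the last bound coming from (\ref{eq.hermite}). The first identity implies
$\|\int g(z)e_z\,dz\|\le\|g\|_{L^2(dz)}$.

For a matrix $\sigma$ on $\cH_N$ let $p_\sigma(z)=\br e_z,\sigma e_z\ke$. Its
Fourier transform in $x$ is $\Tr(\sigma e^{-ir\mathbf X_\phi})$. Plancherel's
formula for the Weyl transform, in polar coordinates, reads
\begin{equation}\label{eq.plancherel}
\Tr(\sigma\sigma')=\pi\int p_\sigma\,\Lambda p_{\sigma'}\,dz,
\end{equation}
where $\Lambda$ acts on $x$. By (\ref{eq.bernstein}),
\begin{equation}\label{eq.stability}
\|\sigma\|_\HS^2\le C\sqrt N\int|p_\sigma|^2\,dz .
\end{equation}
The matrix of \emph{pattern functions} \cite{DAriano,GillGuta} is the selfadjoint
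matrix $F(z)$ on $\cH_N$ given by
\[
\br v,F(z)w\ke=\pi\Lambda(\bar vw)(z).
\]
Formula (\ref{eq.plancherel}) says that it is unbiased:
$\E_\psi F(Z)=|\psi\ke\br\psi|$.

We now compute the Fisher information. Let $u(z)=\psi(z)/|\psi(z)|$ and introduce
the symmetric bilinear form
\[
b(v,w)=\int\overline{u(z)}^{\,2}\,v(z)w(z)\,dz,\qquad
B=\big(b(h_k,h_l)\big)_{k,l<N}.
\]
The operator norm of $B$ is at most one. The tangent space to the pure states at
$\psi$ is $\psi^\perp\subset\cH_N$, and the information in the direction $v$ is
\begin{equation}\label{eq.fisher}
I(v)=\int\frac{(2\Re\bar\psi v)^2}{p_\psi}\,dz
=4\int(\Re\bar uv)^2\,dz=2\|v\|^2+2\Re b(v,v).
\end{equation}
Such a representation is known for any measurement with rank one elements; see for
example \cite{LiLiu}. The optimal case is that in which $b$ vanishes on
$\psi^\perp$ \cite{GillMassar}.

What is special to homodyne detection is that the products $vw$, which carry no
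complex conjugate, are much smaller than one might expect. The next lemma is an
oscillator version of the bilinear smoothing estimates for the free Schr\"odinger
equation, for which see \cite{Ozawa}.

\begin{lemma}\label{lem.diagonal}
For an $N\times N$ matrix $\Omega$ let
$\omega(z)=\sum_{k,l}\Omega_{kl}h_k(z)h_l(z)$ and
$D(\phi)=\int|\omega(x,\phi)|^2dx$. For every interval $W\subset[0,\pi]$ of length
$\Delta$,
\begin{equation}\label{eq.diagonal}
\int_WD(\phi)\,d\phi\le C\sqrt\Delta\,\|\Omega\|_\HS^2,
\qquad\text{and}\qquad
\int|\omega|\,dz\le CN^{1/4}\|\Omega\|_\HS .
\end{equation}
Consequently, at every pure state,
\begin{equation}\label{eq.B}
\|B\|_\HS^2\le C\sqrt N .
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Expand in rotated coordinates:
\[
\sum_{k,l}\Omega_{kl}h_k(x)h_l(y)=
\sum_{k,l}c_{kl}\,h_k\Big(\frac{x+y}{\sqrt2}\Big)h_l\Big(\frac{x-y}{\sqrt2}\Big),
\qquad \sum|c_{kl}|^2=\|\Omega\|_\HS^2 .
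\]
Rotations preserve the eigenspaces $k+l=\text{const}$ of the two-dimensional
oscillator. The identity therefore persists when each term on both sides is
multiplied by $e^{-i(k+l)\phi}$. Setting $y=x$ we find
\[
D(\phi)=2^{-1/2}\sum_k\Big|\sum_lc_{kl}h_l(0)e^{-il\phi}\Big|^2 .
\]
Recall that $h_l(0)=0$ for odd $l$ and $h_l(0)^2\asymp(1+l)^{-1/2}$ for even $l$.
Split the inner sum at $l=1/\Delta$. By Cauchy--Schwarz the lower part has squared
modulus at most $C\Delta^{-1/2}\sum_l|c_{kl}|^2$. By Parseval the squared modulus
of the upper part has integral at most $C\Delta^{1/2}\sum_l|c_{kl}|^2$ over a full
period. This proves the first bound. The second follows by taking $\Delta=\pi$,
since $\int|\omega|\,dx\le CN^{1/4}D(\phi)^{1/2}$ by (\ref{eq.hermite}). Finally,
the choice $\Omega_{kl}=\overline{B_{kl}}$ gives
$\|B\|_\HS^2=\int\bar u^2\omega\,dz\le CN^{1/4}\|B\|_\HS$.
\qed

\section{Estimation of a typical state}

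The likelihood equation for a pure state is
$\psi=n^{-1}\sum_ie_{Z_i}/\overline{\psi(Z_i)}$. Iterating it is the pure state
form of the algorithm commonly used in experiments \cite{Lvovsky}. The
linearization of this map at the true state is given, in expectation, by $B$. In
view of (\ref{eq.B}), a single iteration should remove most of the error of a
preliminary estimate, as in Le Cam's one-step method. For this to work the
preliminary error must be spread over many directions and over the sample space. We
arrange that by an intermediate step with pattern functions.

We measure the concentration of a unit vector $w\in\cH_N$ by
\[
a(w)=N^{3/8}\|w\|_8^2 .
\]
If $\psi$ is uniformly distributed, $|\psi(z)|^2/\kappa(z)$ has the
$\mathrm{Beta}(1,N-1)$ law. Hence $\E|\psi(z)|^{16}\le8!\,(\kappa/N)^8$. By
Minkowski's inequality and (\ref{eq.kappa}), and directly from the Beta law,
\begin{equation}\label{eq.haar}
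\E\,a(\psi)^8\le CN^3\Big(\int\frac{\kappa^4}{N^4}\,dz\Big)^2\le C,
\qquad
\mathbb P\big(|\psi(z)|^2<s\kappa(z)/N\big)\le s .
\end{equation}

\begin{lemma}\label{lem.moments}
Let $\psi,w$ be unit vectors with $a(\psi),a(w)\le A$, where $A\ge1$. Let $Z$ have
density $p_\psi$, and put $Y=F(Z)w$ and $\Gamma=\E|Y\ke\br Y|$. Then
\[
\E|\br w,Y\ke|^2\le CA^3,\qquad \|\Gamma\|_\HS\le CA^2\sqrt N,\qquad
\E\|Y\|^4\le CA^3N^2 .
\]
If $d$ is the average of $m\ge N$ independent copies of $Y-\E Y$, then
\begin{equation}\label{eq.d}
\E\|d\|^2\le\frac{CA^2N}{m},\qquad
\E\|Bd\|^2\le\frac{CA^2N^{3/4}}{m},\qquad
\E\int\frac{|d|^4}{\kappa}\,dz\le\frac{CA^4N}{m^2}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
For $v\in\cH_N$, H\"older's inequality and (\ref{eq.bernstein}) give
\begin{align}
\E|\br v,Y\ke|^2&\le CN\|\psi\|_8^2\,\|\bar vw\|_{8/3}^2
\le CA^2N^{1/4}\|v\|_4^2,\label{eq.second}\\
\E|\br v,Y\ke|^4&\le CN^2\|\psi\|_8^2\,\|\bar vw\|_{16/3}^4
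\le CA^3N^{7/8}\|v\|_{16}^4.\label{eq.fourth}
\end{align}
Interpolation between $L^2$ and $L^8$ gives $\|w\|_4^2\le A^{2/3}N^{-1/4}$, and the
first claim follows.

For the second, Cauchy--Schwarz gives
\begin{equation}\label{eq.pGamma}
\int\frac{p_\Gamma^2}{\kappa}\,dz\le\int\br e_z,\Gamma^2e_z\ke\,dz=\|\Gamma\|_\HS^2 .
\end{equation}
Average (\ref{eq.second}) over a complex Gaussian vector $v$ with covariance
$\Gamma$. The left side becomes $\|\Gamma\|_\HS^2$, while
$\E\|v\|_4^2\le(2\int p_\Gamma^2)^{1/2}\le CN^{1/4}\|\Gamma\|_\HS$. This proves the
second claim. For the third, average (\ref{eq.fourth}) over a standard complex
Gaussian vector. The left side becomes $2\E\|Y\|^4$, while
$\E\|v\|_{16}^4\le C(\int\kappa^8)^{1/4}\le CN^{9/8}$.

The covariance of $d$ is at most $\Gamma/m$. The first two bounds in (\ref{eq.d})
now follow from $\Tr\,\Gamma\le\sqrt N\|\Gamma\|_\HS$, from
$\Tr(B^*B\Gamma)\le\|B\|_\HS\|\Gamma\|_\HS$, and from (\ref{eq.B}). Finally,
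\[
\E|d(z)|^4\le\frac{3p_\Gamma(z)^2}{m^2}+\frac{16\,\E|Y(z)|^4}{m^3}.
\]
Divide by $\kappa$ and integrate, using (\ref{eq.pGamma}),
$|Y(z)|^2\le\kappa(z)\|Y\|^2$ and $m\ge N$.
\qed

\medskip

We can now define the estimator. Put
\[
\epsilon=\frac Nn,\qquad \alpha=\tfrac18\max(\epsilon^{1/9},N^{-1/8}),\qquad
m=\lceil\alpha n\rceil,\qquad \tau=\epsilon^{1/3}.
\]
We suppose that $n\ge C_0N$, with $C_0$ a universal constant large enough that
$\alpha n\ge2N+1$. For smaller $n$ we output any fixed state. Split the sample into
three parts of sizes $m$, $m$ and $n'=n-2m\ge(1-4\alpha)n$.

\smallskip\noindent{\it First part.}
Cover the unit sphere of $\cH_N$ by at most $17^{2N}$ closed balls of radius $1/8$
centred on it. In each ball choose a unit vector minimizing $a$, and call these
vectors candidates. Estimate the fidelity $|\br v,\psi\ke|^2$ of each candidate $v$
by the median of means method \cite{Nemirovsky}: take the median of the averages of
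$\br v,F(Z_i)v\ke$ over $2N+1$ blocks of size $\lfloor m/(2N+1)\rfloor$. Among the
candidates with estimate at least $1/2$, let $w$ be one with the smallest $a(w)$.
If there is none, let $w=h_0$.

\smallskip\noindent{\it Second part.}
Compute $y=m^{-1}\sum_iF(Z_i)w$.

\smallskip\noindent{\it Third part.}
With $t(z)=\tau\sqrt{\kappa(z)/N}$, put
\[
s(z)=\frac{y(z)}{\max(|y(z)|^2,t(z)^2)},\qquad
\chi=\frac1{n'}\sum_is(Z_i)\,e_{Z_i},\qquad \tilde\psi_n=\frac{\chi}{\|\chi\|},
\]
and take $\tilde\psi_n=h_0$ if $\chi=0$.

\begin{theorem}\label{th.typical}
Let $\psi$ be uniformly distributed on the unit sphere of $\cH_N$. For all $N\ge2$
and $n\ge1$,
\[
\frac{N-1}{n+N}\le\E\,\ell(\tilde\psi_n,\psi)\le
\frac Nn\left(1+C\Big(\frac Nn\Big)^{1/9}+CN^{-1/8}\right).
\]
In particular the ratio of this risk to the quantum limit tends to one whenever
$N\to\infty$ and $n/N\to\infty$.
\end{theorem}

\noindent{\it Proof.}
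The lower bound is (\ref{eq.limit}). For $n<C_0N$ the upper bound follows from
$\ell\le1$. Otherwise fix $\psi$ and let $A=\max(1,a(\psi))$.

Consider a candidate $v$ with $a(v)\le A$. By Lemma \ref{lem.moments} and
Chebyshev's inequality, a block average misses its fidelity by more than $1/4$ with
probability at most $\pi_0=CA^3N/m$. The median does so only if at least $N+1$
blocks do. All such candidates are therefore estimated within $1/4$, except on an
event of probability at most
\begin{equation}\label{eq.failure}
\min\big(1,\,17^{2N}2^{2N+1}\pi_0^{N+1}\big)\le CA^6(N/m)^2 .
\end{equation}
The candidate from a ball containing $\psi$ has $a\le A$ and fidelity at least
$15/16$. Outside the exceptional event it passes the test, so $a(w)\le A$. The
fidelity of $w$ is then also estimated within $1/4$, and $\gamma=\br\psi,w\ke$
satisfies $|\gamma|\ge1/2$. We condition on such a $w$. Then
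\[
y=\xi+d,\qquad \xi=\gamma\psi,
\]
where $d$ satisfies (\ref{eq.d}).

Define a function $r(z)$ by
\begin{equation}\label{eq.expansion}
|\xi|^2s=\xi-(\xi/\bar\xi)\,\bar d+r .
\end{equation}
We claim that
\begin{equation}\label{eq.remainder}
|r|\le7t\,\mathbf 1\{|\xi|<2t\}+7|d|^2/t .
\end{equation}
If $|\xi|\ge2t$ and $|d|\le|\xi|/2$, then $|y|\ge t$ and $s=1/\bar y$. In this case
$r=\xi\bar d^{\,2}/(\bar\xi\bar y)$, so $|r|\le|d|^2/t$. In the other cases we use
$|s|\le1/t$, which gives $|r|\le|\xi|^2/t+|\xi|+|d|$. This is at most $7|d|^2/t$ if
$2t\le|\xi|<2|d|$, and at most $7t+|d|^2/t$ if $|\xi|<2t$. The claim follows.

The loss is at most $\|\bar\gamma\chi-\psi\|^2$. Given $y$, we split its
expectation into squared bias and variance. By (\ref{eq.expansion}) and
(\ref{eq.kappa}) the bias is
\[
\frac1\gamma\int|\xi|^2s\,e_z\,dz-\psi
=-\frac1{\bar\gamma}\int u^2\bar d\,e_z\,dz+\frac1\gamma\int r\,e_z\,dz .
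\]
The first integral on the right has coordinates $\overline{b(h_k,d)}$, so its norm
is $\|Bd\|$. By (\ref{eq.remainder}) the squared bias is at most
\[
C\Big(\|Bd\|^2+S(\psi)+\frac N{\tau^2}\int\frac{|d|^4}\kappa\,dz\Big),
\qquad S(\psi)=\int t^2\,\mathbf 1\{|\psi|<4t\}\,dz .
\]
Since $|\xi||s|\le(|y|+|d|)|s|\le1+|d|/t$, the variance is at most
\[
\frac1{n'}\int|\xi|^2|s|^2\kappa\,dz
\le\frac1{n'}\int\Big(\sqrt\kappa+\frac{\sqrt N|d|}{\tau}\Big)^2dz
\le\frac N{n'}\Big(1+\frac{\|d\|}\tau\Big)^2 .
\]

Now take the expectation over $d$, add (\ref{eq.failure}), and average over $\psi$.
By (\ref{eq.haar}) we have $\E A^6\le C$ and $\E S(\psi)\le16\tau^4$. As
$N/m\le\epsilon/\alpha$, we obtain
\[
\frac{\E\,\ell(\tilde\psi_n,\psi)}{\epsilon}\le
\frac{(1+C\epsilon^{1/6}\alpha^{-1/2})^2}{1-4\alpha}
+C\Big(\frac{N^{-1/4}}\alpha+\epsilon^{1/3}+\frac{\epsilon^{1/3}}{\alpha^2}
+\frac{\epsilon}{\alpha^2}\Big).
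\]
By the choice of $\alpha$ the right side is at most $1+C\alpha$.
\qed

\section{Maximum likelihood estimation}

We turn to individual states. Let $\hat\psi_n$ be a measurable maximizer of
$\prod_ip_\chi(Z_i)$ over the unit vectors $\chi\in\cH_N$.

By Takagi's factorization, $\psi^\perp$ has an orthonormal basis
$v_1,\dots,v_{N-1}$ with $b(v_k,v_l)=\beta_k\delta_{kl}$ and
$1\ge\beta_1\ge\dots\ge\beta_{N-1}\ge0$. By (\ref{eq.fisher}), the information has
eigenvalue $2(1+\beta_k)$ in the real direction $v_k$ and $2(1-\beta_k)$ in the
direction $iv_k$. The trace of its inverse is
\begin{equation}\label{eq.R}
R_N(\psi)=\sum_{k=1}^{N-1}\frac1{1-\beta_k^2}
=N-1+\sum_{k=1}^{N-1}\frac{\beta_k^2}{1-\beta_k^2}.
\end{equation}
This is finite. Indeed, let $M=\sup_zp_\psi(z)$, and apply (\ref{eq.stability}) to
$\sigma=|\psi\ke\br v|+|v\ke\br\psi|$ with $v=iv_1$. We get
\begin{equation}\label{eq.gap}
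2(1-\beta_1)=\int\frac{p_\sigma^2}{p_\psi}\,dz\ge\frac c{M\sqrt N}.
\end{equation}

Since $M$ can be of order $\sqrt N$, the bounds (\ref{eq.B}) and (\ref{eq.gap})
alone give only $R_N(\psi)\le CN^{3/2}$. We have to show that many $\beta_k$ cannot
be very close to one together. If they were, the corresponding numbers $v_k(z)$
would lie almost on a common real line in the complex plane, for most $z$. The next
proposition limits this possibility. Its proof uses the duality familiar from
Strichartz inequalities for orthonormal functions \cite{Frank}, and an $L^2$ count
of overlapping tubes in the manner of C\'ordoba \cite{Cordoba}.

\begin{proposition}\label{prop.orthonormal}
Let $w_1,\dots,w_j$ be orthonormal in $\cH_N$, with $j\ge2$. Then
\[
\delta:=\frac1j\int\Big(\sum_k|w_k(z)|^2-\Big|\sum_kw_k(z)^2\Big|\Big)dz
\ \ge\ c\min\Big(1,\frac{j^{9/8}}N\Big).
\]
\end{proposition}

\noindent{\it Proof.}
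Put $\varrho=\sum|w_k|^2$, $\omega=\sum w_k^2$ and $f=\varrho-|\omega|$. Then
$0\le f\le\varrho\le\kappa$ and $\int f\,dz=j\delta$. Lemma \ref{lem.diagonal}
applies to $\omega$ with $\|\Omega\|_\HS^2=j$. We will bound $\int\varrho f\,dz$
from below and from above.

\smallskip\noindent{\it Step 1: the lower bound.}
We have
\[
2\varrho f\ge\varrho^2-|\omega|^2=2\sum_{k\ne l}(\Im w_k\bar w_l)^2 .
\]
Each $\Im w_k\bar w_l$ equals $p_\sigma$ for a matrix with
$\|\sigma\|_\HS^2=1/2$. By (\ref{eq.stability}),
\begin{equation}\label{eq.lower}
\int\varrho f\,dz\ge\frac{cj^2}{\sqrt N}.
\end{equation}
As $\varrho\le\sqrt{2N}$, this gives $\delta\ge cj/N$, which settles the case of
bounded $N$. If $j\ge N^{7/9}$, then (\ref{eq.diagonal}) gives
$\delta\ge1-CN^{1/4}j^{-1/2}\ge1/2$ for large $N$. We may therefore assume
$j^{9/7}\le N$. Set
\[
K=\frac{N\delta}j,\qquad \Delta=\frac{j^{9/7}}N\le1,\qquad
\Delta_1=\frac{j^{19/14}}N,\qquad \lambda=\sqrt N\Delta_1 .
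\]

\smallskip\noindent{\it Step 2: the mass of short intervals.}
Let $\mu$ be the supremum of $\int_J\varrho(x,\phi)\,dx$ over all phases $\phi$ and
all intervals $J$ of length $\lambda$. Given $J$, choose $0\le\vartheta\le1$ equal
to one on $J$, supported in an interval of length $3\lambda$, and with
$|\vartheta'|\le1/\lambda$. Let $G(\phi)=\int\vartheta^2\varrho\,dx$. The
Schr\"odinger equation of the oscillator gives
$\partial_\phi\varrho=-\partial_x\sum_k\Im(\bar w_k\partial_xw_k)$. Integrating by
parts and using (\ref{eq.hermite}), we find $|G'|\le2\lambda^{-1}\sqrt{2NjG}$. Thus
$\sqrt G$ is Lipschitz with constant $\sqrt{2Nj}/\lambda$. For
$|\phi-\phi'|\le\Delta$ it follows that
\[
G(\phi)\le2G(\phi')+\frac{4Nj\Delta^2}{\lambda^2}
\le2\sqrt{3\lambda D(\phi')}+2\int f(x,\phi')\,dx+\frac{4Nj\Delta^2}{\lambda^2},
\]
where we used $\varrho=|\omega|+f$. Average over $\phi'$ in a subinterval of
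$[0,\pi]$ of length $\Delta$ containing $\phi$. By (\ref{eq.diagonal}),
\begin{equation}\label{eq.mu}
\mu\le C\Big(\frac{\sqrt{\lambda j}}{\Delta^{1/4}}+\frac{j\delta}\Delta
+\frac{Nj\Delta^2}{\lambda^2}\Big)\le C\big(j^{6/7}+Kj^{5/7}\big).
\end{equation}

\smallskip\noindent{\it Step 3: the upper bound.}
For all $k,l\ge0$ let $T_{kl}=\int f(z)\overline{h_k(z)}h_l(z)\,dz$. Then
$\int\varrho f\,dz$ is the trace of $(T_{kl})_{k,l<N}$ against the rank $j$
projection onto the span of $w_1,\dots,w_j$. Hence
\begin{equation}\label{eq.duality}
\Big(\int\varrho f\,dz\Big)^2\le e^2j\sum_{k,l\ge0}e^{-(k+l)/N}|T_{kl}|^2
=e^2j\iint f(z)f(z')|E(z,z')|^2\,dz\,dz',
\end{equation}
where $E(z,z')=\sum_{k\ge0}\zeta^kh_k(x)h_k(x')$, with $\zeta=e^{-1/N+i\theta}$ and
$\theta=\phi'-\phi$. Because $v(x,\phi+\pi)=v(-x,\phi)$ for every $v$, we may let
$\phi'$ range over $|\theta|\le\pi/2$. Mehler's formula states that
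\[
E(z,z')=\frac1{\sqrt{\pi(1-\zeta^2)}}
\exp\Big(-\frac{1-\zeta}{1+\zeta}\,\frac{(x+x')^2}4
-\frac{1+\zeta}{1-\zeta}\,\frac{(x-x')^2}4\Big).
\]
In our range $|1+\zeta|\ge1$ and $|1-\zeta|\asymp\nu:=|\theta|+1/N$. Both
coefficients $(1\mp\zeta)/(1\pm\zeta)$ have positive real part, and
$\Re\frac{1+\zeta}{1-\zeta}=(1-|\zeta|^2)/|1-\zeta|^2$. Therefore
\[
|E(z,z')|^2\le\frac C\nu\exp\Big(-\frac{c(x-x')^2}{N\nu^2}\Big).
\]
For $|\theta|>\Delta_1$ this is at most $C/\Delta_1$. For $|\theta|\le\Delta_1$ we
have $\sqrt N\nu\le2\lambda$. Summing over intervals of length $\lambda$, the
integral in $x'$ of $f$ times the Gaussian is then at most $C\mu$. Also
$\int_{|\theta|\le\Delta_1}d\theta/\nu\le C\log j$. So, for every $z$,
\[
\int f(z')|E(z,z')|^2\,dz'\le C\Big(\frac{j\delta}{\Delta_1}+\mu\log j\Big)
\le C\big(j^{6/7}+Kj^{5/7}\big)\log j ,
\]
by (\ref{eq.mu}) and $\Delta_1\ge\Delta$.

Insert this in (\ref{eq.duality}), use $\int f\,dz=Kj^2/N$, and compare with
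(\ref{eq.lower}). The result is
\[
1\le C\big(Kj^{-1/7}+K^2j^{-2/7}\big)\log j .
\]
Hence $K\ge cj^{1/7}/\log j\ge cj^{1/8}$.
\qed

\medskip

Apply the proposition to $\psi,v_1,\dots,v_k$. Since
$\int|\omega|\ge\Re\int\bar u^2\omega=1+\beta_1+\dots+\beta_k$, we have
$\delta\le1-\beta_k$. Thus at every pure state
\begin{equation}\label{eq.spectrum}
1-\beta_k\ge c\min\big(1,k^{9/8}/N\big),\qquad k=1,\dots,N-1 .
\end{equation}
What matters is that the exponent exceeds one, so that $k^{-9/8}$ is summable.

\begin{theorem}\label{th.mle}
For fixed $N$, uniformly over unit vectors $\psi\in\cH_N$,
\begin{equation}\label{eq.mle}
\lim_{n\to\infty}n\,\E_\psi\ell(\hat\psi_n,\psi)=R_N(\psi).
\end{equation}
With $M=\sup p_\psi$ and $\bar n=\sum_kk|\br h_k,\psi\ke|^2$ we have
$M\le\sqrt{2\bar n+1}$ and
\begin{equation}\label{eq.Rbound}
N-1\le R_N(\psi)\le N\left(1+C\Big(\frac M{\sqrt N}\Big)^{1/9}\right).
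\end{equation}
In particular $R_N(\psi)\le CN$ for every $\psi$. As $N\to\infty$,
$R_N(\psi)/N\to1$ along any sequence of states with $\bar n=o(N)$, or more
generally with $M=o(\sqrt N)$.
\end{theorem}

\noindent{\it Proof.}
The bound on $M$ follows from (\ref{eq.hermite}) and
$\|\partial_x\psi(\cdot,\phi)\|^2\le2\bar n+1$. Also
$1\le\sqrt M\int|\psi|\,dx\le C\sqrt MN^{1/4}$, so $M_0:=M/\sqrt N\ge c/N$.

By (\ref{eq.B}) we have $\sum\beta_k^2\le C\sqrt N$. The terms with $\beta_k\le1/2$
therefore contribute at most $C\sqrt N$ to the last sum in (\ref{eq.R}), and there
are at most $C\sqrt N$ other terms. By (\ref{eq.gap}) and (\ref{eq.spectrum}) each
of these is at most $C+CN\min(M_0,k^{-9/8})$. Hence
\[
R_N(\psi)-(N-1)\le C\sqrt N+CN\int_0^\infty\min(M_0,s^{-9/8})\,ds
\le CNM_0^{1/9}.
\]
This proves (\ref{eq.Rbound}).

The limit (\ref{eq.mle}) is the usual efficiency of maximum likelihood, but the
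densities have zeros, so we give the argument. Choose the phase of a unit vector
$\chi$ so that $\br\psi,\chi\ke\ge0$. By (\ref{eq.stability}) and (\ref{eq.kappa}),
\[
\|\chi-\psi\|^2\le2\ell(\chi,\psi)\le C\sqrt N\int(p_\chi-p_\psi)^2dz
\le CN\int(\sqrt{p_\chi}-\sqrt{p_\psi})^2dz .
\]
Moreover $|\sqrt{p_\chi}-\sqrt{p_{\chi'}}|\le\sqrt\kappa\,\|\chi-\chi'\|$. The
Hellinger ball of radius $r$ about $p_\psi$ thus has bracketing entropy at most
$2N\log(CNr/r')$ at every level $r'\le r$. Under such a local entropy bound, the
Hellinger error of maximum likelihood exceeds $s/\sqrt n$ with probability at most
$Ce^{-cs^2}$, for all $s$ above a threshold depending only on $N$
\cite[Theorem 7.4]{Geer}; see also \cite{WongShen}. Consequently
$n\ell(\hat\psi_n,\psi)$ is uniformly integrable, uniformly in $\psi$.

Let the true states $\psi^{(n)}$ converge to $\psi$, and identify their tangent
spaces with $\psi^\perp$ by convergent isometries. For a tangent vector $v$ put
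$\zeta_i=v(Z_i)/\psi^{(n)}(Z_i)$. Then $\E\zeta_i=0$ and $\E|\zeta_i|^2=\|v\|^2$,
and $\E\zeta_i^2\to b(v,v)$ by dominated convergence. The variables $|\zeta_i|^2$
are bounded by $\|v\|^2\kappa/p_{\psi^{(n)}}$. This envelope is uniformly
integrable, because $p_\psi>0$ almost everywhere and so
\[
\lim_{s\to\infty}\limsup_{n\to\infty}
\int\kappa\,\mathbf 1\{p_{\psi^{(n)}}\le\kappa/s\}\,dz=0 .
\]
Lindeberg's theorem and the weak law of large numbers therefore apply, and
$\max_i|\zeta_i|=o_{\mathbb P}(\sqrt n)$. The log-likelihood ratio of the state
proportional to $\psi^{(n)}+v/\sqrt n$ is
\[
\sum_i\log\Big|1+\frac{\zeta_i}{\sqrt n}\Big|^2-n\log\Big(1+\frac{\|v\|^2}n\Big)
=\frac2{\sqrt n}\sum_i\Re\zeta_i-\frac12I(v)+o_{\mathbb P}(1),
\]
uniformly for bounded $v$. The linear term is asymptotically normal with variance
$I(v)$. The maximizer $\hat v$ is tight by the previous paragraph, so it converges
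in law to $\mathcal N(0,I^{-1})$. Since
$n\ell=\|\hat v\|^2/(1+\|\hat v\|^2/n)$, we conclude that $n\E\ell\to R_N(\psi)$.
The sphere is compact and $R_N$ is continuous, so the convergence is uniform.
\qed

\medskip

By the same expansion and the H\'ajek--Le Cam local asymptotic minimax theorem, no
estimator based on homodyne data improves on $R_N(\psi)$ locally uniformly. For
fixed $N$ the homodyne minimax risk is thus asymptotic to $\max_\psi R_N(\psi)/n$.
We finish by showing that both extremes allowed by (\ref{eq.Rbound}) occur, and by
making the comparison with pattern functions.

\begin{proposition}\label{prop.examples}
\begin{enumerate}
\item[(i)] For every number state $h_m\in\cH_N$ we have $R_N(h_m)=N-1$.
\item[(ii)] For all large $N$ we have $\max_\psi R_N(\psi)\ge(1+c)N$.
\item[(iii)] Let $\check\psi_n$ be a leading eigenvector of $n^{-1}\sum_iF(Z_i)$.
At the vacuum, $\lim_{n\to\infty}n\,\E\ell(\check\psi_n,h_0)\asymp N^{3/2}$.
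\end{enumerate}
\end{proposition}

\noindent{\it Proof.}
(i) Here $\bar u^2=e^{2im\phi}$. Integrating first over $x$ and then over $\phi$
gives $b(h_k,h_l)=\delta_{kl}\delta_{km}$, so every $\beta_k$ vanishes.

(ii) Let $\psi\in\cH_{N-1}$ be an even unit vector. Put $q=\|\mathbf Q\psi\|$ and
$p=\|\mathbf P\psi\|$, and let $v=i\mathbf Q\psi\in\psi^\perp$. For real $s$ we
have $\Re(\bar u\,isx\psi(z))=0$, and hence
\[
\int(\Re\bar uv)^2\,dx\le\|(\mathbf Q-s\mathbf X_\phi)\psi\|^2 .
\]
Taking $s=0$ or $s=1/\cos\phi$ we get
\[
I(v)\le\frac4\pi\int_0^\pi\min(q^2,p^2\tan^2\phi)\,d\phi\le Cpq .
\]
Since $\|v\|=q$ and $pq\ge1/2$, it follows that $1-\beta_1\le Cp^2$. Squeezing
therefore has a price:
\[
R_N(\psi)\ge N-2+c/p^2 .
\]
It remains to find such a state with $p^2\le C/N$. The numbers $c_k=|h_k(0)|$
satisfy $\sqrt{k+1}\,c_{k+1}=\sqrt k\,c_{k-1}$. Let $g=\sum g_kh_k$ with
$g_k=(1-k/(N-1))_+\,c_k$. This is an even vector of $\cH_{N-1}$ with
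$\|g\|^2\asymp\sqrt N$, and
\[
\|g'\|^2=\frac12\sum_k\big|\sqrt{k+1}\,g_{k+1}-\sqrt k\,g_{k-1}\big|^2
\le\frac C{N^2}\sum_{1\le k<N}kc_{k-1}^2\le\frac C{\sqrt N}.
\]
Take $\psi=g/\|g\|$.

(iii) The matrices $F(z)$ are bounded. First order perturbation of the leading
eigenvector shows that the limit equals $\sum_{k=1}^{N-1}\int f_k^2h_0^2\,dx$,
where $f_k=\pi\Lambda(h_kh_0)$. Up to a constant of modulus one, the Fourier
transform of $f_k$ is $\pi|r|(r/\sqrt2)^ke^{-r^2/4}/\sqrt{k!}$. By Plancherel's
formula,
\[
\int f_k^2\,dx=\sqrt2\,\pi\,\frac{\Gamma(k+3/2)}{k!}\asymp\sqrt k,\qquad
\int x^2f_k^2\,dx=\frac{4k+3}{8k+4}\int f_k^2\,dx .
\]
At least three quarters of the mass of $f_k^2$ thus lies in $[-2,2]$, where $h_0^2$
is bounded below. So the $k$-th term is of order $\sqrt k$.
\qed

\vspace{4mm}

\noindent{\bf Concluding Remarks.}
Theorem \ref{th.typical} is an average over states, and Theorem \ref{th.mle} lets
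$n\to\infty$ before $N$. We have not determined the worst case constant, either in
that limit, where it lies between $1+c$ and $C$, or when $n$ is a fixed power of
$N$. The two need not agree, since a state such as the vacuum has very small density
on most of the region occupied by $\cH_N$.

The exponents in our error terms are unlikely to be sharp. Heuristic calculations
with squeezed states suggest that $k^{9/8}$ in (\ref{eq.spectrum}) can be replaced
by $k^2$. Is this so?

The first part of the estimator of Section 4 searches exponentially many
candidates. The proof needs from it only a vector with bounded $a(w)$ and fidelity
at least $1/4$, with a failure probability as in (\ref{eq.failure}). It would be
useful to obtain one in polynomial time throughout the range $n/N\to\infty$.

Finally, we have used both the purity of the state and the perfection of the
detectors. How close to one must the efficiency be, as a function of $N$, for the
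quantum limit to survive?

\end{document}
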